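\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\hP}{\widehat{\Phi}}
\newcommand{\hbP}{\widehat{\bm{\Phi}}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\hbG}{\widehat{\mathbf{G}}}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\title{Exact Long-Horizon Safety of Affine Output Feedback under Time-Invariant Model Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
Safe control from noisy data starts from an estimated impulse response and two error bounds: $\epsilon_2$ in the induced $2$-norm and $\epsilon_\infty$ in the induced $\infty$-norm. The design of Furieri, Guo, Martin and Ferrari-Trecate certifies safety without using $\epsilon_2$ or the time invariance of the error. We determine what these two pieces of information are worth as the horizon grows with the error bounds fixed. We consider plants at rest, symmetric box constraints and errors of unrestricted order. For a time-invariant controller that stabilizes the estimate, we express the limiting worst-case peak as an explicit series. It does not depend on $\epsilon_2>0$. In a single loop it is finite exactly when $\epsilon_\infty$ times the $\Hinf$ norm of the control sensitivity is less than one. Time-varying affine policies do not enlarge the error that can be tolerated on all horizons. Above the threshold and under the $2$-norm small-gain condition, the cost per step stays bounded while the peak grows between two positive powers of the horizon; the ratio of the exponents tends to one as $\epsilon_2\to0$. On a family of plants of order $n$, the exact condition tolerates errors $\Omega(\sqrt n)$ times larger than the existing relaxation.
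\end{abstract}

\section{Introduction}
A controller designed from data must keep inputs and outputs within their limits for every plant that the data leave possible. How much identification error can be tolerated depends on what is known about the error, and on how much of this knowledge the safety certificate uses.

Dean, Tu, Matni and Recht \cite{dean} combined identification with robust synthesis to obtain safe state feedback. Furieri, Guo, Martin and Ferrari-Trecate \cite{furieri} treated output feedback over a finite horizon, building on the Input-Output Parametrization (IOP) \cite{iop} and on the unconstrained analysis of \cite{zheng}. Their \emph{doubly-robust} problem asks for safety under all bounded disturbances and all mismatches with $\norm{\bm\Delta}_2\le\epsilon_2$ and $\norm{\bm\Delta}_\infty\le\epsilon_\infty$. They relax it through two small-gain conditions on the nominal response $\mathbf Q$ from measurement noise to input:
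\begin{equation}\label{eq:smallgain}
\epsilon_2\norm{\mathbf Q}_2<1,\qquad \epsilon_\infty\norm{\mathbf Q}_\infty<1 .
\end{equation}
The first controls the cost and the second controls safety. They observe that the relaxation can become infeasible at small error levels. Its safety certificate discards two facts: the mismatch is small in the $2$-norm, and it is a Toeplitz matrix, being the difference of two impulse responses. We ask how much either fact can contribute to safety.

Classical $\ell_1$ theory gives part of the picture. For time-varying perturbations bounded in the $\infty$-norm alone, the small-gain test is exact for stability \cite{ohta} and for peak performance \cite{khammash}; see \cite{matni} for a system level version. For linear time-invariant (LTI) perturbations, robust \emph{stability} is decided by a frequency-domain test \cite{bamieh93,survey}, and integral quadratic constraints give upper bounds on the peak \cite{schwenkel}. We know of no exact expression for the worst-case \emph{peak} in the LTI case. Averaging over time shifts shows that linear time-varying control does not improve nominal $\ell_1$ performance \cite{shamma}. That argument uses the affine dependence of the closed loop on $\mathbf Q$, which is lost under mismatch.

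In harmonic analysis, it is known that bounds on $\norm f_{\ell_1}$ and $\sup|1/f|$ do not in general control $\norm{1/f}_{\ell_1}$. This goes back to Wiener and Pitt \cite{pitt}; see \cite{nikolski,grochenig}. Peak robustness under both $\ell_2$ and $\ell_\infty$ perturbations is the subject of \cite{bamieh96}, whose text we could not consult. We claim no novelty for the qualitative fact that a $2$-norm small-gain condition may fail to bound the peak.

\subsection{Contributions}
We work with LTI mismatches of unrestricted order, a plant at rest and symmetric box constraints. The error bounds are fixed while the horizon $N$ grows.

First, we compute the limiting worst-case peak of every LTI controller that stabilizes the estimate, for any number of inputs and outputs (Theorem~\ref{th:exact}). The limit does not involve $\epsilon_2$. In a single loop it is finite if and only if
\begin{equation}\label{eq:crossed}
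\epsilon_\infty\norm{Q}_{\Hinf}<1 .
\end{equation}
This pairs the error bound from one condition in \eqref{eq:smallgain} with the closed-loop norm from the other. Condition \eqref{eq:crossed} is the classical stability test for the whole LTI ball of radius $\epsilon_\infty$. We show that it remains necessary for safety even when $\epsilon_2$ is so small that every possible loop is stable.

Second, we characterize when the doubly-robust problem, posed over time-varying affine policies, is feasible on all horizons. One LTI controller always suffices, and the asymptotic optimal cost is determined up to a factor $1+\mathcal O(\epsilon_2)$ (Theorem~\ref{th:synthesis}).

Third, above the threshold and under the first condition in \eqref{eq:smallgain}, the peak of an LTI controller grows polynomially in $N$. We identify the exponent to leading order as $\epsilon_2\to0$ (Theorem~\ref{th:growth}). In this regime the bound $\epsilon_2$ postpones constraint violations but cannot prevent them.

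Last, time invariance can raise the tolerable error by an unbounded factor over the relaxation of \cite{furieri} (Proposition~\ref{pr:example}).

\subsection{Paper structure}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:exact} gives the exact safety conditions, and Section~\ref{sec:growth} studies the growth of the peak. Section~\ref{sec:example} contains the example and Section~\ref{sec:conclusions} concludes. The longer proofs are in the Appendix.

\subsection{Notation}
A causal LTI system is a formal series $H=\sum_{d\ge0}H[d]\lambda^d$ in the unit delay $\lambda$; it is strictly causal if $H[0]=0$. We write $\norm H_{\ell_1}$ for the sum of the absolute values of all entries of all coefficients, and $\norm H_{\ell_1,N}$ for the same sum over $d<N$. Further, $\norm H_{\mathcal H_2}^2=\sum_d\norm{H[d]}_F^2$ and $\norm H_{\Hinf}=\sup_{|\lambda|<1}\norm{H(\lambda)}_2$. For matrices, $\norm\cdot_2$ and $\norm\cdot_\infty$ are induced norms, and $e_i$ is a standard basis vector.

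Boldface denotes signals and operators on the times $0,\dots,N-1$. A matrix is causal if it is block lower triangular when its entries are grouped by time, and row $(t,i)$ corresponds to component $i$ at time $t$. The block-Toeplitz matrix $\mathbf H$ of an LTI system satisfies $\norm{\mathbf H}_\infty=\max_i\norm{e_i^\T H}_{\ell_1,N}$ and $\norm{\mathbf H}_2\le\norm H_{\Hinf}$. Logarithms are natural.

\section{Problem Statement: Time-Invariant Mismatch}
\label{sec:problem}
Let $\hG$ be a strictly causal, possibly unstable, estimate with $m$ inputs and $p$ outputs. As in \cite{furieri}, the loop is
\begin{equation}\label{eq:loop}
\mathbf y=(\hbG+\bm\Delta)\mathbf u+\mathbf y_0+\mathbf v,\qquad
\mathbf u=\mathbf{Ky}+\mathbf g+\mathbf w,
\end{equation}
where $\mathbf y_0$ is the free response and $\mathbf K$ is causal and possibly time-varying. The noise $(\mathbf v,\mathbf w)$ has zero mean and identity covariance, and satisfies $\norm{\mathbf v}_\infty\le v_\infty$ and $\norm{\mathbf w}_\infty\le w_\infty$. Set $W=\operatorname{blkdiag}(v_\infty I_p,w_\infty I_m)$.

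\begin{assumption}\label{as:mismatch}
The mismatch ranges over the set $\mathcal E_N$ of real, strictly causal, block-Toeplitz matrices with $\norm{\bm\Delta}_2\le\epsilon_2$ and $\norm{\bm\Delta}_\infty\le\epsilon_\infty$. The levels $\epsilon_2,\epsilon_\infty>0$ do not depend on $N$.
\end{assumption}

\begin{assumption}\label{as:box}
We have $\mathbf y_0=0$. With $z(t)=(y(t),u(t))$, the constraints are $|z_i(t)|\le b_i<\infty$ for all $t$ and $i=1,\dots,p+m$.
\end{assumption}

Both assumptions hold unless stated otherwise. The uncertainty set of \cite{furieri} is written without the Toeplitz restriction; Remark~\ref{re:scope} says which results carry over to it.

A policy $(\mathbf K,\mathbf g)$ is \emph{safe} if the constraints hold for all $\bm\Delta\in\mathcal E_N$ and all noise within the bounds. The value of the doubly-robust problem is
\begin{equation}\label{eq:DR}
J_N^2=\inf_{(\mathbf K,\mathbf g)\text{ safe}}\ \sup_{\bm\Delta\in\mathcal E_N}\E\left[\norm{\mathbf y}_2^2+\norm{\mathbf u}_2^2\right],
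\end{equation}
with $J_N=\infty$ if no policy is safe.

\subsection{Closed-loop responses}
The response from $(\mathbf v,\mathbf w)$ to $(\mathbf y,\mathbf u)$ is
\[
\bm\Phi(\bm\Delta)=\begin{bmatrix}\bm\Phi_{yy}&\bm\Phi_{yu}\\ \bm\Phi_{uy}&\bm\Phi_{uu}\end{bmatrix}
=\begin{bmatrix}I&-\hbG-\bm\Delta\\-\mathbf K&I\end{bmatrix}^{-1}.
\]
By the IOP \cite{iop,furieri}, a causal matrix $\hbP$ is the nominal response $\bm\Phi(0)$ of a causal controller if and only if
\begin{equation}\label{eq:iop}
\begin{bmatrix}I&-\hbG\end{bmatrix}\hbP=\begin{bmatrix}I&0\end{bmatrix},\qquad
\hbP\begin{bmatrix}-\hbG\\I\end{bmatrix}=\begin{bmatrix}0\\I\end{bmatrix},
\end{equation}
and then $\mathbf K=\hbP_{uy}\hbP_{yy}^{-1}$. Let $\mathbf Q=\hbP_{uy}$, let $\mathbf X$ be the first block column of $\hbP$, and let $\mathbf Y$ be its second block row. With $D_{\Delta}=\left[\begin{smallmatrix}0&\Delta\\0&0\end{smallmatrix}\right]$ we have $\bm\Phi(\bm\Delta)^{-1}=\hbP^{-1}-\mathbf D_\Delta$, so
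\begin{equation}\label{eq:neumann}
\bm\Phi(\bm\Delta)=\sum_{k\ge0}(\hbP\mathbf D_\Delta)^k\hbP
=\hbP+\sum_{k\ge1}\mathbf X\bm\Delta(\mathbf Q\bm\Delta)^{k-1}\mathbf Y .
\end{equation}
Each entry is a finite sum, by strict causality. For LTI controllers the same identities hold between formal series.

Maximizing over the noise shows that a policy is safe if and only if
\begin{equation}\label{eq:rows}
|\E z_i(t)|+\bigl\lVert\text{row }(t,i)\text{ of }\bm\Phi(\bm\Delta)\mathbf W\bigr\rVert_1\le b_i
\end{equation}
for all $t$, $i$ and $\bm\Delta\in\mathcal E_N$. Its cost is $\norm{\bm\Phi(\bm\Delta)}_F^2+\norm{\E\mathbf z}_2^2$. We use LTI controllers with $\mathbf g=0$. Such a controller is therefore safe exactly when its \emph{worst-case peaks}
\[
P_{i,N}=\sup_{\bm\Delta\in\mathcal E_N}\norm{e_i^\T\Phi(\Delta)W}_{\ell_1,N}
\]
satisfy $P_{i,N}\le b_i$. We consider two questions.
\begin{itemize}
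\item[Q1)] For which $(\epsilon_2,\epsilon_\infty)$ is a given LTI controller safe on every horizon, and for which is \eqref{eq:DR} always feasible?
\item[Q2)] When the peak is unbounded, how much does a small $\epsilon_2$ slow its growth?
\end{itemize}

\section{Exact Safety Conditions}
\label{sec:exact}
We answer Q1), first for a given controller and then for synthesis.

\subsection{The worst-case peak of a time-invariant controller}
Let $\Lambda=(\Lambda_f)$ be a $p\times m$ matrix of commuting indeterminates, with entries indexed by \emph{channels} $f$. For a causal series $\hP$ of size $(p+m)\times(p+m)$, define the series $C_\alpha$ by
\begin{equation}\label{eq:Calpha}
(\hP D_\Lambda)^k\hP=\sum_{|\alpha|=k}\Lambda^\alpha C_\alpha,\qquad k\ge0,
\end{equation}
where $\alpha\in\mathbb N^{p\times m}$, $|\alpha|=\sum_f\alpha_f$ and $\Lambda^\alpha=\prod_f\Lambda_f^{\alpha_f}$. If we write $D_\Lambda=\sum_f\Lambda_fD_f$, then $C_\alpha$ is the sum of $\hP D_{f_1}\hP\cdots D_{f_k}\hP$ over all words $(f_1,\dots,f_k)$ in which each channel $f$ occurs $\alpha_f$ times.

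Let $\mathcal R$ be the set of nonnegative $p\times m$ matrices whose row sums are at most $\epsilon_\infty$, and put
\begin{equation}\label{eq:series}
P_i(\hP)=\sup_{r\in\mathcal R}\ \sum_\alpha r^\alpha\norm{e_i^\T C_\alpha W}_{\ell_1}\in[0,\infty].
\end{equation}
For $m=p=1$ this reads
\begin{equation}\label{eq:siso}
P_i(\hP)=\norm{e_i^\T\hP W}_{\ell_1}+\sum_{k\ge1}\epsilon_\infty^k\norm{e_i^\T XQ^{k-1}YW}_{\ell_1}.
\end{equation}

Call a real, strictly causal polynomial $\Delta$ \emph{admissible} if $\norm\Delta_{\Hinf}\le\epsilon_2$ and each of its rows has $\ell_1$ norm at most $\epsilon_\infty$. Its Toeplitz matrix then lies in $\mathcal E_N$ for every $N$.

Our main tool says that admissible mismatches can make all the terms of \eqref{eq:series} count at once. We state it for random time-varying responses, as needed for synthesis. LTI systems act here as Toeplitz matrices indexed by $\mathbb Z$.

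\begin{lemma}\label{le:echo}
Let $\Psi=(\Psi_{t,t'})_{t,t'\in\mathbb Z}$ be a random causal matrix with blocks of size $p+m$, whose absolute row sums are bounded by a constant. Assume that its law is invariant and ergodic under the shift $(\Psi_{t,t'})\mapsto(\Psi_{t+1,t'+1})$. Let $\Psi(\Delta)=\sum_{k\ge0}(\Psi D_\Delta)^k\Psi$. Suppose that almost surely, for every admissible $\Delta$, row $(0,i)$ of $\Psi(\Delta)W$ has absolute sum at most $\beta$. Then the LTI system $\overline\Psi[d]=\E\Psi_{0,-d}$ satisfies $P_i(\overline\Psi)\le\beta$.
\end{lemma}

The proof, in Appendix~\ref{app:echo}, takes $\Delta$ to be a sum of many weak echoes with random signs and long random delays. The signs make $\norm\Delta_{\Hinf}$ small \cite{salem}. The delays make different sets of echoes arrive at different times, so that their contributions do not cancel. This use of independent frequencies is the classical mechanism behind the Wiener--Pitt phenomenon. Here the delays have a further role: each pass around the loop meets the controller at a fresh random time. The expectation of a product of responses then becomes the product of their expectations, which replaces the missing convexity.

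The convergence of \eqref{eq:series} is governed by
\begin{equation}\label{eq:mu}
\mu=\max_{|\lambda|\le1}\norm{Q(\lambda)}_\infty .
\end{equation}
By the maximum principle, $\mu$ is attained on the unit circle. For $m=p=1$ it equals $\norm Q_{\Hinf}$. The next lemma is proved in Appendix~\ref{app:radius}.

\begin{lemma}\label{le:radius}
Let $\norm\hP_{\ell_1}<\infty$ and $a=\epsilon_\infty\mu$.
\begin{enumerate}
\item[$i)$] For every $a'>a$ there is $c$ such that $\sum_{|\alpha|=k}r^\alpha\norm{C_\alpha}_{\ell_1}\le c\,(a')^k$ for all $k$ and all $r\in\mathcal R$.
\item[$ii)$] There are $r\in\mathcal R$ and $i$ such that $\sum_{|\alpha|=k}r^\alpha\norm{e_i^\T C_\alpha W}_{\ell_1}\ge v_\infty\mu\,a^k$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{th:exact}
Let Assumptions~\ref{as:mismatch}--\ref{as:box} hold, and consider an LTI controller with $\norm\hP_{\ell_1}<\infty$. For every $\epsilon_2>0$, every $i$ and every $N$,
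\[
P_{i,N}\le P_i(\hP),\qquad\text{and}\qquad \lim_{N\to\infty}P_{i,N}=P_i(\hP).
\]
Hence the controller is safe on every horizon if and only if $P_i(\hP)\le b_i$ for all $i$. Moreover, $\max_iP_i(\hP)<\infty$ if and only if $\epsilon_\infty\mu<1$.
\end{theorem}

\begin{proof}
Every $\bm\Delta\in\mathcal E_N$ is the Toeplitz matrix of a polynomial $\Delta$ of degree less than $N$, and $r_f=\norm{\Delta_f}_{\ell_1}$ defines an element of $\mathcal R$. Scalar series commute, so \eqref{eq:neumann} and \eqref{eq:Calpha} give $\Phi(\Delta)=\sum_\alpha\Delta^\alpha C_\alpha$. Since $\norm{\Delta^\alpha}_{\ell_1}\le r^\alpha$, we obtain $P_{i,N}\le P_i(\hP)$.

Let $\beta=\liminf_NP_{i,N}$, which we may assume finite. Every admissible $\Delta$ satisfies $\norm{e_i^\T\Phi(\Delta)W}_{\ell_1}\le\beta$. Lemma~\ref{le:echo}, applied to the deterministic Toeplitz matrix of $\hP$, gives $P_i(\hP)\le\beta$. The last assertion follows from Lemma~\ref{le:radius}.
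\end{proof}

Bounding $\norm{e_i^\T XQ^{k-1}YW}_{\ell_1}$ in \eqref{eq:siso} by the product of the norms of its factors gives
\[
\norm{e_i^\T\hP W}_{\ell_1}+\frac{\epsilon_\infty\norm{e_i^\T X}_{\ell_1}\norm{YW}_{\ell_1}}{1-\epsilon_\infty\norm Q_{\ell_1}}
\]
whenever the denominator is positive. This is the value for time-varying perturbations \cite{khammash}, and the tightened constraints of \cite{furieri} have a denominator of the same form. In a single loop, the whole long-horizon benefit of time invariance thus consists in multiplying the responses before taking their norm.

\subsection{Synthesis over time-varying policies}
Problem \eqref{eq:DR} allows a different time-varying policy on each horizon. Since the mismatch is time-invariant, one might hope to disrupt its repeated passes around the loop by varying the controller. The next result rules this out. Define
\begin{equation}\label{eq:V}
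V=\inf\bigl\{\norm\hP_{\mathcal H_2}^2:\ P_i(\hP)\le b_i\text{ for all }i\bigr\},
\end{equation}
where $\hP$ ranges over the nominal responses of LTI controllers and $\inf\emptyset=\infty$. This program does not involve $\epsilon_2$.

\begin{theorem}\label{th:synthesis}
Under Assumptions~\ref{as:mismatch}--\ref{as:box}, the following are equivalent:
\begin{enumerate}
\item[$i)$] problem \eqref{eq:DR} is feasible for infinitely many $N$;
\item[$ii)$] one LTI controller is safe for every $N$;
\item[$iii)$] problem \eqref{eq:V} is feasible.
\end{enumerate}
In that case,
\begin{equation}\label{eq:value}
V\le\liminf_{N\to\infty}\frac{J_N^2}{N}\le\sup_N\frac{J_N^2}{N}\le\Bigl(1+\epsilon_2\frac{\norm b_2}{v_\infty}\Bigr)^2V .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:synthesis}. In particular, the set of levels $\epsilon_\infty$ that can be tolerated on all horizons is the same for every $\epsilon_2>0$. Note that \eqref{eq:value} concerns the robust optimum, whereas the suboptimality bound of \cite{furieri} compares with the optimum for a known plant.

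\begin{remark}\label{re:scope}
The proofs of $i)\Rightarrow iii)$ and of the first inequality in \eqref{eq:value} discard the mean $\E\mathbf z$ from \eqref{eq:rows} and from the cost. They therefore hold for any free response, known or uncertain, and for any mismatch set containing $\mathcal E_N$, including that of \cite{furieri}. The converse statements use the Toeplitz structure. A free response with $\norm{\mathbf y_0}_\infty\le\bar y$ enters \eqref{eq:loop} as measurement noise does, so safety is ensured by replacing $v_\infty$ with $v_\infty+\bar y$ in \eqref{eq:series}.
\end{remark}

\section{Growth Analysis}
\label{sec:growth}
We turn to Q2). Let $\gamma=\norm Q_{\Hinf}$. If $\epsilon_2\gamma<1$, then \eqref{eq:neumann} gives
\[
\norm{\bm\Phi(\bm\Delta)}_F\le\Bigl(1+\frac{\epsilon_2\norm X_{\Hinf}}{1-\epsilon_2\gamma}\Bigr)\sqrt N\,\norm\hP_{\mathcal H_2}
\]
for all $\bm\Delta\in\mathcal E_N$. The cost per step is thus bounded uniformly in $N$. The peak need not be.

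\begin{theorem}\label{th:growth}
Let Assumptions~\ref{as:mismatch}--\ref{as:box} hold, and consider an LTI controller with $\norm\hP_{\ell_1}<\infty$ and
\[
\eta:=\epsilon_2\gamma<1<a:=\epsilon_\infty\mu .
\]
Set $\Pi_N=\max_iP_{i,N}$ and $\rho=p\,\epsilon_\infty^2/\epsilon_2^2$. For every integer $L\ge2$ with $L\ge16\rho\,(2+\log L)$,
\begin{align}
\liminf_{N\to\infty}\frac{\log\Pi_N}{\log N}&\ge\frac{\log a-1/L}{1+\log L},\label{eq:lower}\\
\limsup_{N\to\infty}\frac{\log\Pi_N}{\log N}&\le\frac{\log a}{2\log(a/\eta)}.\label{eq:upper}
\end{align}
\end{theorem}

The proof is in Appendix~\ref{app:growth}. All sufficiently large $L$ are allowed and make \eqref{eq:lower} positive. The peak therefore grows at least as a positive power of $N$, however small $\epsilon_2$ is.

Now let $\epsilon_2\to0$ with the controller and $\epsilon_\infty$ fixed. The smallest allowed $L$ is of order $\rho\log\rho$, so both exponents equal
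\begin{equation}\label{eq:exponent}
(1+o(1))\,\frac{\log(\epsilon_\infty\mu)}{2\log(\epsilon_\infty/\epsilon_2)} .
\end{equation}
Informally, a horizon $N$ has room for about $\log N/(2\log(\epsilon_\infty/\epsilon_2))$ passes around the loop before the $2$-norm bound forces cancellation, and each pass multiplies the peak by $\epsilon_\infty\mu$.

\section{Example: The Value of Time Invariance}
\label{sec:example}
Let $n\ge2$ be a power of two. The Rudin--Shapiro polynomials $A_1,A_2$ have degree $n-1$ and coefficients $\pm1$, and satisfy $|A_1|^2+|A_2|^2=2n$ on the unit circle \cite{rudin}. Define
\[
U=\frac{\lambda}{\sqrt{2n}}\begin{bmatrix}A_1\\A_2\end{bmatrix},\quad
\widetilde U=\lambda^nU(1/\lambda)^\T,\quad
\hG=\frac{U}{1-\lambda^n}.
\]
Then $\widetilde U$ is a polynomial of degree $n-1$ and $\widetilde UU=\lambda^n$. The plant $\hG$ is marginally stable, of order $n$, with one input and two outputs.

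\begin{proposition}\label{pr:example}
For this plant, let $v_\infty=w_\infty=1$ and $b_1=b_2=b_3=24\sqrt n$, and let $\epsilon_2>0$ be arbitrary.
\begin{enumerate}
\item[$i)$] If $\epsilon_\infty\le1/8$, then $K=-\widetilde U$ is safe on every horizon, even with an unknown free response satisfying $\norm{\mathbf y_0}_\infty\le\epsilon_\infty$.
\item[$ii)$] If $N\ge141n$, every affine policy that meets the constraints for $\bm\Delta=0$ and all bounded noise has $\norm{\mathbf Q}_\infty\ge\sqrt n/100$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:example}; we have not optimized the constants. Every feasible point of the relaxation in \cite[Theorem~1]{furieri} is safe for $\bm\Delta=0$ and satisfies \eqref{eq:smallgain}. By $ii)$, the relaxation is infeasible for $N\ge141n$ once $\epsilon_\infty\ge100/\sqrt n$. So is any other design that imposes nominal safety and $\epsilon_\infty\norm{\mathbf Q}_\infty<1$. By $i)$, the error that can actually be tolerated is at least $1/8$ for every $n$.

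\section{Conclusions}
\label{sec:conclusions}
For plants at rest under symmetric box constraints, we have characterized the LTI model error that affine output feedback can tolerate on all horizons. Time invariance of the error can improve on the small-gain certificate by an unbounded factor. Time variation of the policy gives no improvement, and the $2$-norm bound affects only how fast the limiting peak is approached.

Three matters remain open. We have not given an efficient algorithm for \eqref{eq:V}, and we do not claim that it is convex. The exponents in Theorem~\ref{th:growth} differ for fixed $\epsilon_2$. Finally, our lower bounds use mismatches with long delays, so prior bounds on the order or the decay of the error would lead to a different problem.

\begin{thebibliography}{99}
\bibitem{dean} S.~Dean, S.~Tu, N.~Matni, and B.~Recht, ``Safely learning to control the constrained linear quadratic regulator,'' in \emph{Proc. Amer. Control Conf.}, 2019. arXiv:1809.10121.
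\bibitem{furieri} L.~Furieri, B.~Guo, A.~Martin, and G.~Ferrari-Trecate, ``Near-optimal design of safe output feedback controllers from noisy data,'' arXiv:2105.10280.
\bibitem{iop} L.~Furieri, Y.~Zheng, A.~Papachristodoulou, and M.~Kamgarpour, ``An input-output parametrization of stabilizing controllers: Amidst Youla and system level synthesis,'' \emph{IEEE Control Syst. Lett.}, vol.~3, 2019.
\bibitem{zheng} Y.~Zheng, L.~Furieri, M.~Kamgarpour, and N.~Li, ``Sample complexity of linear quadratic Gaussian (LQG) control for output feedback systems,'' arXiv:2011.09929.
\bibitem{ohta} M.~A. Dahleh and Y.~Ohta, ``A necessary and sufficient condition for robust BIBO stability,'' \emph{Syst. Control Lett.}, vol.~11, 1988.
\bibitem{khammash} M.~Khammash and J.~B. Pearson, ``Performance robustness of discrete-time systems with structured uncertainty,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
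\bibitem{matni} N.~Matni and A.~A. Sarma, ``Robust performance guarantees for system level synthesis,'' arXiv:1909.10092.
\bibitem{bamieh93} B.~Bamieh and M.~Dahleh, ``On robust stability with structured time-invariant perturbations,'' \emph{Syst. Control Lett.}, vol.~21, 1993.
\bibitem{survey} M.~A. Dahleh and M.~Khammash, ``Controller design for plants with structured uncertainty,'' \emph{Automatica}, vol.~29, 1993.
\bibitem{schwenkel} L.~Schwenkel, J.~K\"ohler, M.~A. M\"uller, and F.~Allg\"ower, ``Robust peak-to-peak gain analysis using integral quadratic constraints,'' arXiv:2211.09434.
\bibitem{shamma} J.~S. Shamma and M.~A. Dahleh, ``Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\bibitem{pitt} N.~Wiener and H.~R. Pitt, ``On absolutely convergent Fourier--Stieltjes transforms,'' \emph{Duke Math. J.}, vol.~4, 1938.
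\bibitem{nikolski} N.~Nikolski, ``In search of the invisible spectrum,'' \emph{Ann. Inst. Fourier}, vol.~49, 1999.
\bibitem{grochenig} K.~Gr\"ochenig and A.~Klotz, ``Norm-controlled inversion in smooth Banach algebras, I,'' arXiv:1207.1269.
\bibitem{bamieh96} B.~Bamieh, A.~Megretski, and M.~Dahleh, ``On $\ell^\infty$ robust stability and performance with $\ell^2$ and $\ell^\infty$ perturbations,'' \emph{Syst. Control Lett.}, vol.~28, pp.~1--6, 1996.
\bibitem{salem} R.~Salem and A.~Zygmund, ``Some properties of trigonometric series whose terms have random signs,'' \emph{Acta Math.}, vol.~91, 1954.
\bibitem{rudin} W.~Rudin, ``Some theorems on Fourier coefficients,'' \emph{Proc. Amer. Math. Soc.}, vol.~10, 1959.
\bibitem{ward} M.~Einsiedler and T.~Ward, \emph{Ergodic Theory with a View towards Number Theory}. Springer, 2011.
\end{thebibliography}

\appendices

\section{Standard Tools}
We use Wiener's lemma in the following form: a square causal $\ell_1$ series that is invertible at every point of the closed unit disk has a causal $\ell_1$ inverse. Consequently, $\norm{q^k}_{\ell_1}^{1/k}\to\norm q_{\Hinf}$ for every scalar $q\in\ell_1$.

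We also use two facts from ergodic theory \cite{ward}. The time averages of a bounded, stationary, ergodic process converge in $L^1$ to its mean. A probability measure that is invariant under a homeomorphism of a compact metric space is a mixture of ergodic invariant measures.

The last tool is a form of the Salem--Zygmund estimate \cite{salem}.

\begin{lemma}\label{le:SZ}
Let $n_1,\dots,n_s$ belong to a set of $n$ consecutive integers, let $\sigma_1,\dots,\sigma_s$ be independent uniform signs, and let $0<x\le1$. Then
\[
\Pr\Bigl(\max_{|\lambda|=1}\Bigl|\sum_j\sigma_j\lambda^{n_j}\Bigr|>xs\Bigr)\le\frac{32n}{x}\,\ee^{-x^2s/16}.
\]
\end{lemma}
\begin{proof}
After division by a power of $\lambda$, the sum is $ns$-Lipschitz in $\arg\lambda$. Take a uniform grid of $\lceil2\pi n/x\rceil\le8n/x$ points. On the event in question, the modulus exceeds $xs/2$ at a grid point. There the real or the imaginary part exceeds $xs/\sqrt8$ in absolute value. By Hoeffding's inequality, each such event has probability at most $2\ee^{-x^2s/16}$.
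\end{proof}

\section{Proof of Lemma~\ref{le:echo}}
\label{app:echo}
Let $C_\alpha$ be the coefficients \eqref{eq:Calpha} of $\overline\Psi$. Fix $r\in\mathcal R$ and integers $k_0,T\ge1$. It suffices to show that
\begin{equation}\label{eq:goal}
\sum_{|\alpha|\le k_0}r^\alpha\norm{e_i^\T C_\alpha W}_{\ell_1,T}\le\beta .
\end{equation}
All limits below are taken as the integer $s$ tends to infinity.

\emph{Step 1: the mismatch and a test functional.}
Let $n=s^{3k_0+1}\ge T$. Take $pms$ indices $j$ and assign $s$ of them to each channel; write $f(j)$ for the channel of $j$. Draw uniform signs $\sigma_j$, and delays $n_j$ uniform on $\{n+1,\dots,2n\}$, all independent of each other and of $\Psi$. Set
\[
\Delta_f=\frac{r_f}{s}\sum_{j:\,f(j)=f}\sigma_j\lambda^{n_j}.
\]
The rows of $\Delta$ always have $\ell_1$ norm at most $\epsilon_\infty$.

For a set $S$ of indices, let $n_S=\sum_{j\in S}n_j$ and $\sigma_S=\prod_{j\in S}\sigma_j$, and let $\alpha(S)$ count its elements in each channel. There are $M\le(pms+1)^{k_0}$ sets with $|S|\le k_0$, including the empty set. Choose $\xi_{\alpha,d}\in\{\pm1\}^{p+m}$ to match the signs of the row $e_i^\T C_\alpha[d]W$, and define
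\[
Z=\sum_{|S|\le k_0}\ \sum_{0\le d<T}\sigma_S\,e_i^\T\Psi(\Delta)_{0,-n_S-d}\,W\xi_{\alpha(S),d}.
\]

\emph{Step 2: $\E Z\le\beta+o(1)$.}
Call an outcome good if $\Delta$ is admissible and $|n_S-n_{S'}|\ge T$ for all distinct $S,S'$ of size at most $k_0$. On a good outcome, $Z$ is a signed sum of distinct entries of row $(0,i)$ of $\Psi(\Delta)W$, so $Z\le\beta$ almost surely.

Conditioning on all delays but one in the symmetric difference of $S$ and $S'$ gives $\Pr(|n_S-n_{S'}|<T)\le2T/n$. Let $x=\min\{1,\epsilon_2/(p\epsilon_\infty)\}$. If $\norm{\Delta_f}_{\Hinf}\le xr_f$ for all $f$, then $\norm\Delta_{\Hinf}\le x\sum_fr_f\le\epsilon_2$. By Lemma~\ref{le:SZ}, a bad outcome thus has probability at most
\[
\frac{2TM^2}{n}+\frac{32pmn}{x}\,\ee^{-x^2s/16}=o(1/M).
\]
All lags in $Z$ are less than $(2k_0+1)n$, so only the terms $(\Psi D_\Delta)^k\Psi$ with $k\le2k_0$ contribute. Their absolute row sums are bounded independently of $s$. Hence $|Z|=\mathcal O(M)$ on every outcome, and the bad outcomes contribute $o(1)$.

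\emph{Step 3: averaging over the signs.}
Expand $\Psi(\Delta)$ as a sum over sequences $(j_1,\dots,j_k)$ of indices. After multiplying by $\sigma_S$ and averaging over the signs, a sequence survives only if $S$ is the set of indices that occur in it an odd number of times. If such a sequence is not an ordering of $S$, its total delay is at least $n_S+2n>n_S+d$. By causality it then contributes nothing at lag $n_S+d$.

An ordering $(j_1,\dots,j_k)$ of $S$, with channels $f_l=f(j_l)$, contributes $s^{-k}r^{\alpha(S)}$ times
\begin{equation}\label{eq:product}
\sum_{d_0+\dots+d_k=d}\Psi_{t_0,t_0-d_0}D_{f_1}\Psi_{t_1,t_1-d_1}\cdots D_{f_k}\Psi_{t_k,t_k-d_k},
\end{equation}
where $d_l\ge0$, $t_0=0$ and $t_l=t_{l-1}-d_{l-1}-n_{j_l}$.

\emph{Step 4: averaging over the delays.}
By the ergodic theorem,
\[
\omega_n=\max_{0\le d<T}\ \E\Bigl\lVert\frac1n\sum_{t=1}^n\Psi_{t,t-d}-\overline\Psi[d]\Bigr\rVert_\infty\to0 .
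\]
In each summand of \eqref{eq:product}, only the last factor depends on $n_{j_k}$. Averaging over $n_{j_k}$ turns it into an average over $n$ consecutive times. The position of these times is independent of $\Psi$. By stationarity, the average is therefore within $\omega_n$ of $\overline\Psi[d_k]$ in $L^1$. The other factors are bounded, so replacing it by $\overline\Psi[d_k]$ changes the expectation by $\mathcal O(\omega_n)$.

Repeat this for $n_{j_{k-1}},\dots,n_{j_1}$, and finally use $\E\Psi_{0,-d_0}=\overline\Psi[d_0]$. The expectation of \eqref{eq:product} is then
\[
(\overline\Psi D_{f_1}\overline\Psi\cdots D_{f_k}\overline\Psi)[d]+\mathcal O(\omega_n),
\]
uniformly in $S$ and in its ordering.

\emph{Step 5: counting.}
There are $\prod_f\binom{s}{\alpha_f}$ sets with $\alpha(S)=\alpha$. For each of them, every word with channel counts $\alpha$ arises from $\prod_f\alpha_f!$ orderings. Therefore
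\[
\E Z=\sum_{|\alpha|\le k_0}r^\alpha\prod_f\Bigl[\binom{s}{\alpha_f}\frac{\alpha_f!}{s^{\alpha_f}}\Bigr]\bigl(\norm{e_i^\T C_\alpha W}_{\ell_1,T}+o(1)\bigr).
\]
Each square bracket tends to one. Together with Step~2, this proves \eqref{eq:goal}.\hfill$\square$

\section{Proof of Lemma~\ref{le:radius}}
\label{app:radius}
For $i)$, fix $a''\in(a,a')$. Let $\Lambda\in\mathbb C^{p\times m}$ and $\zeta\in\mathbb C$ satisfy $\norm\Lambda_\infty\le\epsilon_\infty$ and $|\zeta|\le1/a''$. Then $\norm{\zeta Q(\lambda)\Lambda}_\infty\le a/a''<1$ on the closed disk. By Wiener's lemma, $I-\zeta Q\Lambda$ has an inverse in $\ell_1$. Inversion is continuous in a Banach algebra, so this inverse is bounded over the compact set of pairs $(\zeta,\Lambda)$. It is also holomorphic in $\zeta$, and Cauchy's estimate gives $\norm{(Q\Lambda)^k}_{\ell_1}\le c_0(a'')^k$ uniformly in $\Lambda$.

For $|\alpha|=k\ge1$, the series $r^\alpha C_\alpha$ is a Fourier coefficient of $X\Lambda(Q\Lambda)^{k-1}Y$ with respect to the angles $\theta_f$ in $\Lambda_f=r_f\ee^{\mathrm i\theta_f}$. Its $\ell_1$ norm is thus at most $c_1(a'')^k$. There are at most $(k+1)^{pm}$ such $\alpha$, and $a''<a'$, which proves $i)$.

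For $ii)$, choose $|\lambda_0|=1$, an index $j$, and $h\in\mathbb C^p$ with entries of modulus one, such that $e_j^\T Q(\lambda_0)h=\mu$. Let $\Lambda=\epsilon_\infty he_j^\T$ and $r_f=|\Lambda_f|$, so that $r\in\mathcal R$. The $uy$ block of \eqref{eq:Calpha} is $(Q\Lambda)^kQ$, and at $\lambda_0$ we have $e_j^\T(Q\Lambda)^kQh=\mu a^k$. The triangle inequality gives the claim with $i=p+j$.\hfill$\square$

\section{Proof of Theorem~\ref{th:synthesis}}
\label{app:synthesis}
\emph{From $iii)$ to $ii)$, and the upper bound.}
Let $\hP$ be feasible for \eqref{eq:V}. The term $\alpha=0$ of \eqref{eq:series} shows that $\norm\hP_{\ell_1}<\infty$. By Theorem~\ref{th:exact} the controller is safe for every $N$. This is $ii)$, which implies $i)$.

For $\bm\Delta\in\mathcal E_N$, the first block column of $\bm\Phi(\bm\Delta)$ is the Toeplitz matrix of a polynomial of degree less than $N$. By safety, row $i$ of this polynomial has $\ell_1$ norm at most $b_i/v_\infty$, so its $\Hinf$ norm is at most $\norm b_2/v_\infty$. Hence $\norm{\bm\Phi(\bm\Delta)\mathbf D_\Delta}_2\le\epsilon_2\norm b_2/v_\infty$. The identity $\bm\Phi(\bm\Delta)=\hbP+\bm\Phi(\bm\Delta)\mathbf D_\Delta\hbP$ gives
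\[
\norm{\bm\Phi(\bm\Delta)}_F\le\Bigl(1+\epsilon_2\frac{\norm b_2}{v_\infty}\Bigr)\sqrt N\,\norm\hP_{\mathcal H_2}.
\]
Taking the infimum over $\hP$ proves the last inequality in \eqref{eq:value}.

\emph{From $i)$ to $iii)$, and the lower bound.}
A safe policy has cost at most $N\norm b_2^2$, so $V_0=\liminf_NJ_N^2/N$ is finite. Since $0\in\mathcal E_N$, there are horizons $N\to\infty$ and safe policies whose nominal responses $\hbP^N$ satisfy $\limsup\norm{\hbP^N}_F^2/N\le V_0$. By \eqref{eq:rows}, their absolute row sums are at most $B=\max_ib_i/\min(v_\infty,w_\infty)$.

Let $\mathcal X$ be the set of causal matrices indexed by $\mathbb Z$ with absolute row sums at most $B$. Under entrywise convergence it is compact and metrizable, and the shift is a homeomorphism. Extend $\hbP^N$ by zeros. Let $\nu_N$ be the law of its shift that brings a uniformly random time in $\{0,\dots,N-1\}$ to the origin. Along a subsequence, $\nu_N$ converges weakly to some $\nu$. The measure $\nu_N$ and its shift differ by at most $2/N$ in total variation, so $\nu$ is invariant.

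Let $\Omega_T$ consist of those $\Psi\in\mathcal X$ whose principal submatrix on the times $-T,\dots,T$ has two properties:
\begin{itemize}
\item it satisfies \eqref{eq:iop};
\item for every admissible $\Delta$, each row $(t,i)$ of the corresponding response \eqref{eq:neumann}, multiplied by $\mathbf W$, has absolute sum at most $b_i$.
\end{itemize}
Each condition involves a continuous function of finitely many entries, so $\Omega_T$ is closed. Restriction to an interval of times preserves products of causal matrices and the symbols of Toeplitz matrices, and it does not increase row sums. Hence \eqref{eq:rows} gives $\nu_N(\Omega_T)\ge1-2T/N$. By weak convergence, $\Omega=\bigcap_T\Omega_T$ has $\nu(\Omega)=1$.

The function $F(\Psi)=\sum_{d\ge0}\norm{\Psi_{0,-d}}_F^2$ is bounded and lower semicontinuous on $\mathcal X$, and $\int F\,d\nu_N=\norm{\hbP^N}_F^2/N$. Thus $\int F\,d\nu\le V_0$. Almost every ergodic component of $\nu$ gives $\Omega$ full measure. Among these, some component $\nu'$ satisfies $\int F\,d\nu'\le V_0$.

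Let $\Psi$ have law $\nu'$. Since $\Psi\in\Omega$ almost surely, Lemma~\ref{le:echo} applies with $\beta=b_i$ and gives $P_i(\overline\Psi)\le b_i$ for every $i$. The equations \eqref{eq:iop} are affine, so $\overline\Psi$ satisfies them on every horizon and is the nominal response of an LTI controller. This proves $iii)$. Finally, Jensen's inequality gives
\[
V\le\norm{\overline\Psi}_{\mathcal H_2}^2\le\int F\,d\nu'\le V_0 .\tag*{$\square$}
\]

\section{Proof of Theorem~\ref{th:growth}}
\label{app:growth}
Positive constants $c$ may change from line to line. They do not depend on $k$ or $N$.

\emph{Upper bound.}
Fix $a'>a$. By Lemma~\ref{le:radius} and the first part of the proof of Theorem~\ref{th:exact}, the term of order $k$ in \eqref{eq:neumann} has $\infty$-norm at most $c(a')^k$. Its $2$-norm is at most $c\eta^k$, so its $\infty$-norm is also at most $c\sqrt N\eta^k$. Split the sum at
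\[
k_N=\Bigl\lceil\frac{\log N}{2\log(a'/\eta)}\Bigr\rceil,
\]
where $\sqrt N\eta^{k_N}\le(a')^{k_N}$. Summing the two geometric series gives $\Pi_N\le c(a')^{k_N}$. Letting $a'\downarrow a$ yields \eqref{eq:upper}.

\emph{Lower bound, Step 1: reduction to a scalar loop.}
Fix $0<\kappa<1/4$. Choose an index $\ell$ and a point $\lambda_0$ of the unit circle, not a root of unity, such that row $\ell$ of $Q(\lambda_0)$ has absolute sum greater than $\ee^{-\kappa}\mu$. The powers of $\lambda_0$ are dense in the circle. Hence there is a vector of pure delays $h=(\lambda^{d_1},\dots,\lambda^{d_p})^\T$ for which $q=e_\ell^\T Qh$ satisfies $|q(\lambda_0)|>\ee^{-\kappa}\mu$. By continuity the same inequality holds at some $\lambda_1$ with $|\lambda_1|<1$. Since $\norm q_{\Hinf}\le\mu$, we also have
\begin{equation}\label{eq:qup}
\norm{q^k}_{\ell_1}\le c(\ee^\kappa\mu)^k .
\end{equation}
Take an integer $T_0\ge1$ with $|\lambda_1|^{T_0}\le\ee^{-1}$, and let $T=T_0k$. Evaluation at $\lambda_1$ gives
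\[
(\ee^{-\kappa}\mu)^{k+1}\le\norm{q^{k+1}}_{\ell_1,T}+\ee^{-k}\norm{q^{k+1}}_{\ell_1}.
\]
By \eqref{eq:qup} and $2\kappa<1$, for all large $k$,
\begin{equation}\label{eq:qlow}
\norm{q^{k+1}}_{\ell_1,T}\ge\tfrac12(\ee^{-\kappa}\mu)^{k+1}.
\end{equation}

Let $\delta$ be a real, strictly causal, scalar polynomial and let $\Delta=\delta he_\ell^\T$. Then
\[
\phi:=e_\ell^\T\Phi_{uy}(\Delta)h=\sum_{l\ge0}\delta^lq^{l+1}.
\]
The mismatch is admissible if $\norm\delta_{\ell_1}\le\epsilon_\infty$ and $\norm\delta_{\Hinf}\le\epsilon_2/\sqrt p=\epsilon_\infty/\sqrt\rho$. In that case $\Pi_N\ge v_\infty\norm\phi_{\ell_1,N}$ for every $N$. Note that $\rho>1$, because $\mu\le\sqrt p\,\gamma$ and $a>\eta$.

\emph{Step 2: choice of the delays.}
Put
\[
s=Lk,\quad M=\binom sk\le(\ee L)^k,\quad n=4TM,\quad n_0=kn+T .
\]
Draw $n_1,\dots,n_s$ independently and uniformly from $\{n_0+1,\dots,n_0+n\}$. Use the notation $n_S,\sigma_S$ of Appendix~\ref{app:echo}. Call a $k$-subset $S$ \emph{isolated} if $|n_S-n_{S'}|\ge T$ for every other $k$-subset $S'$. A given $S$ is isolated with probability at least $1-2TM/n=1/2$. We can therefore fix delays for which at least $M/2$ sets are isolated.

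Let $\delta=(\epsilon_\infty/s)\sum_{j=1}^s\sigma_j\lambda^{n_j}$ with independent uniform signs, and let $N_k=(k+1)n_0$. All lags $n_S+d$ with $|S|=k$ and $d<T$ are less than $N_k$. For $l>k$, the series $\delta^l$ vanishes at all lags below $N_k$. By \eqref{eq:qup}, for every choice of signs,
\begin{equation}\label{eq:crude}
\norm\phi_{\ell_1,N_k}\le\sum_{l\le k}\epsilon_\infty^l\norm{q^{l+1}}_{\ell_1}\le c(\ee^\kappa a)^k .
\end{equation}

\emph{Step 3: choice of the signs.}
Define
\[
Z=\sum_{S\text{ isolated}}\ \sum_{0\le d<T}\sigma_S\operatorname{sgn}(q^{k+1}[d])\,\phi[n_S+d].
\]
The lags are distinct, so $|Z|\le\norm\phi_{\ell_1,N_k}$. We have $\E[\sigma_S\delta^l]=0$ for $l<k$, and $\E[\sigma_S\delta^k]=k!\,(\epsilon_\infty/s)^k\lambda^{n_S}$. Since $1-x\ge\ee^{-2x}$ on $[0,1/2]$,
\[
\frac{Mk!}{s^k}=\prod_{l<k}\Bigl(1-\frac ls\Bigr)\ge\ee^{-k/L}.
\]
With \eqref{eq:qlow}, this gives
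\begin{equation}\label{eq:EZ}
\E Z\ge c\,(a\ee^{-\kappa-1/L})^k .
\end{equation}
Apply Lemma~\ref{le:SZ} with $x=\rho^{-1/2}$. By the condition on $L$, the mismatch fails to be admissible with probability at most
\[
128\,T\sqrt\rho\,(\ee L)^k\ee^{-Lk/(16\rho)}\le128\,T\sqrt\rho\,\ee^{-k}.
\]
By \eqref{eq:crude}, these outcomes contribute at most $ck(\ee^{\kappa-1}a)^k$ to $\E Z$. This is negligible compared with \eqref{eq:EZ}, because $2\kappa+1/L<1$. For large $k$, some admissible choice of signs thus has $Z\ge\E Z/2$, and
\[
\Pi_N\ge c\,(a\ee^{-\kappa-1/L})^k\qquad\text{for all }N\ge N_k .
\]
Finally, $N_k\le c_2k^3(\ee L)^k$ for a constant $c_2$. Given $N$, take the largest $k$ with $c_2k^3(\ee L)^k\le N$. Then $k/\log N\to1/(1+\log L)$. Letting $N\to\infty$ and then $\kappa\downarrow0$ proves \eqref{eq:lower}.\hfill$\square$

\section{Proof of Proposition~\ref{pr:example}}
\label{app:example}
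For $i)$, the identity $\widetilde UU=\lambda^n$ shows that $K=-\widetilde U$ has the nominal response
\[
\hP=\begin{bmatrix}I-U\widetilde U&U\\-(1-\lambda^n)\widetilde U&1-\lambda^n\end{bmatrix}.
\]
Its entries are polynomials of degree less than $2n$. On the unit circle, $U$ and $\widetilde U$ have Euclidean norm one. So each entry of $\hP$ has modulus at most $2$, and each row has Euclidean norm at most $\sqrt8$.

There are two channels, hence $2^k$ words of length $k$. For each word, $e_i^\T\hP D_{f_1}\hP\cdots D_{f_k}\hP$ is a product of $k$ entries and one row of $\hP$. It has at most $6n(k+1)$ nonzero scalar coefficients. By Parseval's identity and the Cauchy--Schwarz inequality, its $\ell_1$ norm is at most $2^k\sqrt{48n(k+1)}$. For $\epsilon_\infty\le1/8$, it follows that
\[
P_i(\hP)\le\sqrt{48n}\sum_{k\ge0}2^{-k}\sqrt{k+1}\le\sqrt{48n}\,\sqrt{2\cdot4}<20\sqrt n,
\]
where we used $\sum2^{-k}=2$ and $\sum(k+1)2^{-k}=4$. An unknown free response replaces $v_\infty=1$ by at most $9/8$. Since $(9/8)\cdot20<24$, Theorem~\ref{th:exact} proves $i)$.

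For $ii)$, let $\kappa=\norm{\mathbf Q}_\infty/\sqrt{2n}$. The entries of $\hbG$ have modulus at most $1/\sqrt{2n}$. So $\hbP_{uu}=I+\mathbf Q\hbG$ has unit diagonal, and its other entries have modulus at most $\kappa$. Let
\[
\mathbf H=\widetilde{\mathbf U}\hbP_{yu}=\widetilde{\mathbf U}\hbG\hbP_{uu}.
\]
Since $\widetilde U\hG=\sum_{l\ge1}\lambda^{ln}$, we have
\[
\mathbf H_{t,t-jn}=\sum_{l=1}^j(\hbP_{uu})_{t-ln,\,t-jn}\ge1-(j-1)\kappa .
\]
Sum over $N-n\le t<N$ and $1\le j\le140$. The column indices are nonnegative because $N\ge141n$, and the sum is at least $n(140-9800\kappa)$.

On the other hand, the columns $t-jn$ are all distinct. The polynomial $\widetilde U$ has degree less than $n$ and coefficients of modulus $1/\sqrt{2n}$. The sum is therefore at most $1/\sqrt{2n}$ times the total absolute sum of the $4n$ rows of $\hbP_{yu}$ that belong to the last $2n$ times. By \eqref{eq:rows} with $\bm\Delta=0$, it is at most
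\[
\frac{4n\cdot24\sqrt n}{\sqrt{2n}}<70n .
\]
Hence $\kappa\ge1/140$, and $\norm{\mathbf Q}_\infty\ge\sqrt{2n}/140\ge\sqrt n/100$.\hfill$\square$

\end{document}
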